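# Coreset Construction without Randomization: Conditional Lower Bounds and an Algorithm for Even Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a point set by a small weighted subset that has nearly the same cost for every query. For sums of squared distances to subspaces, its construction reduces to approximating matrix products and can be derandomized. We give evidence that this is exceptional. Our structural result, which is unconditional, turns error-free polynomial-time coreset constructions for several standard costs into short refutations of random constraint systems.

Assume that no fixed polynomial number of clauses gives random $K$-SAT short refutations for every $K$. Then, for fixed $p\ge1$, coresets of size $\mathrm{poly}(k/\varepsilon)$ for $\ell_p$ subspace approximation can be built in deterministic polynomial time if and only if $p$ is an even integer. For even $p$ we give an unconditional algorithm that keeps $O_p(k^{p/2}/\varepsilon^2)$ rows. The same assumption rules out deterministic polynomial-time coresets of size $\mathrm{poly}(d/\varepsilon)$ for Euclidean 2-means and 2-median. An analogous assumption on random XOR rules out deterministic polynomial-time $\ell_1$ coresets of polynomial size at *any* constant distortion. The lower bounds also apply to Las Vegas algorithms and to arbitrary data structures, although random sampling solves all of these problems.

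## 1 Introduction

A coreset is a small weighted subset of a point set that can stand in for the whole set in an optimization problem. Most constructions that scale to high dimensions draw this subset at random. They fail with some probability, and the user generally cannot tell when they have failed. A basic question is whether the randomness can be removed at polynomial cost in size and time [8, 15].

Let $A\in\mathbb Q^{n\times d}$ have rows $a_1,\dots,a_n$. We represent a $k$-dimensional subspace by an orthonormal basis $X$ of its orthogonal complement, so that its distance from $a_i$ is $\|X^Ta_i\|_2$.

**Definition 1.** Fix $p\ge1$ and $1\le k<d$. Weights $w_1,\dots,w_n\ge0$ form an $\ell_p$ *$(k,\varepsilon)$-coreset* of $A$ if, for all $X\in\mathbb R^{d\times(d-k)}$ with $X^TX=I$,
$$\Big|\sum_i w_i\|X^Ta_i\|_2^p-\sum_i\|X^Ta_i\|_2^p\Big|\le\varepsilon\sum_i\|X^Ta_i\|_2^p .$$
Its *size* is the number of non-zero weights.

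For $k=d-1$ this is an $\ell_p$ subspace embedding by row selection. A *sketch* is a bit string from which a decoder, with unlimited time but no access to $A$, estimates every cost to the same accuracy. Its size is its length. *Distortion $\kappa$* means that each estimate lies between the cost and $\kappa$ times the cost. We use the same terms for $(2,z)$-clustering, whose cost at centers $c_1,c_2$ is $\sum_i\min_j\|a_i-c_j\|_2^z$.

Yang, Chowdhury and Drineas [28] treat $p=2$ through randomized matrix multiplication. They contrast their algorithm, which can fail, with the larger deterministic coreset of [17]. For $p=2$ no trade-off is needed, since $O(k/\varepsilon^2)$ rows can be selected deterministically [5]. We ask what happens for other costs. Our lower bounds cover the following class of methods.

**Definition 2.** A *certified construction* is a polynomial-time verifier that receives an input, a proposed coreset or sketch, and a certificate. It never accepts an inaccurate proposal. For every input, it accepts some proposal within the stated size bound, with a certificate and description of polynomial length.

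Deterministic polynomial-time algorithms are certified constructions. So are Las Vegas algorithms, whose coin tosses serve as the certificate, and sampling algorithms followed by an efficient sound test.

Our assumptions concern random $K$-SAT formulas and random $K$-XOR systems, with $m$ variables and independent uniform constraints. A property has *short certificates* in such a model if a polynomial-time verifier never accepts an instance that lacks it, and a random instance has an accepted certificate of polynomial length with probability $1-o(1)$.

**Hypothesis S.** For every integer $C$ there is a $K$ such that unsatisfiability of random $K$-SAT with $m^C$ clauses has no short certificates.

**Hypothesis X.** There is a rational $c\in(0,1)$ such that, for all large $K$, random $K$-XOR with $\lceil m^{cK}\rceil$ equations has no short certificates that every assignment satisfies at most a $(1+c)/2$ fraction of the equations.

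Both hypotheses are unproved. Section 1.2 reviews the evidence for them.

### 1.1 Our Contributions

We prove a structural result that converts compression into refutation. We then derive lower bounds from it, and complete a dichotomy with an algorithm for even $p$.

Fix a non-zero function $\phi:\{\pm1\}^K\to[0,\infty)$. With expectations over uniform inputs, write
$$\chi(u)=\prod_j u_j,\qquad \bar\phi=\mathbb E\phi,\qquad \rho(\phi)=|\mathbb E[\chi\phi]|/\bar\phi .$$
For a tuple $J\in[m]^K$ and an array $\xi\in\{\pm1\}^{K\times m}$, let $\xi[J]=(\xi_{1,J(1)},\dots,\xi_{K,J(K)})$. For a list $\mathcal J=(J_1,\dots,J_n)$ and signs $y\in\{\pm1\}^n$, define
$$\Phi_{\mathcal J}(\xi)=\sum_i\phi(\xi[J_i]),\qquad \mathrm{bias}(\mathcal J,y)=\max_\xi\frac1n\Big|\sum_i y_i\,\chi(\xi[J_i])\Big| .$$
An *estimate of size $s$* for $\Phi_{\mathcal J}$ is either a non-negative reweighting of at most $s$ of its terms, or a function decoded from at most $s$ bits.

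**Theorem 1.** Suppose $\rho(\phi)>0$. Let $\beta\in(0,1)$ be rational and put $\varepsilon_0=\beta\rho(\phi)/20$. There is a constant $\theta>0$ with the following property. Let $N=N(m)$ be polynomially bounded and efficiently computable. Suppose that, for all large $m$, a certified construction maps every list $\mathcal J$ of at most $N$ tuples to an estimate $\widetilde\Phi$ of size at most $\theta N$ such that
$$|\widetilde\Phi(\xi)-\Phi_{\mathcal J}(\xi)|\le\varepsilon_0\big(\Phi_{\mathcal J}(\xi)+N\bar\phi\big)\quad\text{for all }\xi. \tag{1}$$
Then there is a polynomial-time verifier that accepts $(\mathcal J,y)$ only if $\mathrm{bias}(\mathcal J,y)\le\beta$. For large $m$ and every list of $N$ tuples, all but a $2e^{-\beta^2N/64}$ fraction of the sign vectors have a certificate that it accepts.

In the next two theorems, constants and running-time exponents may depend on $\varepsilon$ whenever $\varepsilon$ is fixed. The statements hold for both coresets and sketches, and already for $0/1$ inputs. The hard subspace instances have $k=d-1$.

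**Theorem 2.** Fix $p\ge1$ that is not an even integer.

(a) Let $C\ge1$ be rational. Suppose that for every fixed $\varepsilon>0$ there is a certified construction of $\ell_p$ $(k,\varepsilon)$-coresets of size $O(d^C)$. Then for every $K$ there is a constant $\Delta$ such that unsatisfiability of random $K$-SAT with $\lceil\Delta m^C\rceil$ clauses has short certificates.

(b) Assume Hypothesis S or X. For every integer $C\ge1$ there is an $\varepsilon>0$ such that no certified construction of $\ell_p$ $(k,\varepsilon)$-coresets has size $O(d^Cn^{1-1/C})$.

(c) Assume Hypothesis S or X, and fix $z\ge1$ and an integer $C\ge1$. No certified construction for $(2,z)$-clustering runs in time polynomial in the input length and $1/\varepsilon$ and has size $O((d/\varepsilon)^Cn^{1-1/C})$.

**Theorem 3.** Assume Hypothesis X.

(a) If $p\ge1$ is not an even integer, there is a $c_p>0$ such that, for every sufficiently small fixed $\varepsilon$, no certified construction of $\ell_p$ $(k,\varepsilon)$-coresets has size $O\big(d^{\,c_p\varepsilon^{-2/(p+1)}}\big)$.

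(b) For $p=1$ and all constants $\kappa,C\ge1$, no certified construction has distortion $\kappa$ and size $O((d\log n)^C)$.

By comparison, for $p=1$ random sampling achieves distortion $1+\varepsilon$ with $O(d\varepsilon^{-2}\log d)$ rows [7]. Part (b) rests on a fact that may be useful elsewhere: a polynomial of degree $o(K)$ on $\{\pm1\}^K$ can have almost all of its $L_1$ mass on the points of even parity (Appendix A).

**Theorem 4.** For every fixed even integer $p\ge2$, a deterministic polynomial-time algorithm takes $A$, $k$ and $\varepsilon\in(0,1)$, and returns an $\ell_p$ $(k,\varepsilon)$-coreset of size $O_p(k^{p/2}/\varepsilon^2)$.

Under either hypothesis, Theorems 2(b) and 4 determine exactly which $p\ge1$ admit deterministic polynomial-time coresets of size $\mathrm{poly}(k/\varepsilon)$.

### 1.2 Related Work

Random sampling gives $\ell_p$ subspace coresets with $\widetilde O(k^{\max\{1,p/2\}})\,\mathrm{poly}(1/\varepsilon)$ rows [23, 27], and clustering coresets of polynomial size [16]. Deterministic constructions for $p=2$ appear in [1, 5, 17]. Schechtman [25] extended [1] to subspace embeddings for even $p$ by taking powers. Theorem 4 combines his idea with a head-and-residual decomposition as in [5, 28].

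For clustering, Cohen-Addad, Saulpic and Schwiegelshohn [8] construct small coresets deterministically, in time exponential in $\mathrm{poly}(k/\varepsilon)$. A recent preprint [4] announces efficient deterministic $\ell_p$ subspace embeddings for general $p$. We have not verified it and do not use it. By our reduction, a polynomial-time construction of size $\mathrm{poly}(d/\varepsilon)$ for a single non-even $p$ would disprove both hypotheses.

The hypotheses are nondeterministic analogues of assumptions of Feige [13], Daniely and Shalev-Shwartz [10], and Daniely [9]. They exclude certificates, not just algorithms, and each implies $\mathrm{NP}\ne\mathrm{coNP}$. They hold for constant-degree sum-of-squares proofs, and indeed up to degree $m^{\Omega(1)}$ [26]. The best certificates we know of need about $m^{1.4}$ clauses for 3-SAT [14], and more than $m^{(K-1)/2}$ clauses for $K$-SAT [19].

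The idea that an always-correct algorithm supplies a proof system comes from work on range avoidance [3, 20, 24]. Our use of collisions in a compression map is reminiscent of [18]. Constraints are encoded as points in [9, 10]. Li, Wang and Woodruff [22] used the Fourier spectrum of $|t|^p$ to separate even from non-even $p$, and Lemma 8 is a calculation of the same kind. Their bounds are information-theoretic and apply equally to randomized sketches. To our knowledge, a superpolynomial separation between efficient randomized and deterministic constructions was not previously known for these problems, even conditionally.

## 2 Preliminaries

Every $g:\{\pm1\}^K\to\mathbb C$ has an expansion $g=\sum_{T\subseteq[K]}\hat g(T)\chi_T$, where $\chi_T(u)=\prod_{j\in T}u_j$. Its degree is the largest $|T|$ with $\hat g(T)\ne0$. We write $\|g\|_1=\mathbb E|g|$. Multiplication by $\chi$ replaces each $T$ by its complement. We use three known results.

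**Proposition 5** (Bernstein's growth lemma). If $P$ is a complex polynomial of degree at most $\ell$ and $\delta>0$, then
$$|P(\mathrm i\delta)|\le\big(\delta+\sqrt{1+\delta^2}\big)^\ell\max_{[-1,1]}|P|\le e^{\delta\ell}\max_{[-1,1]}|P| .$$

This is the maximum principle for $w^\ell P((w+w^{-1})/2)$ on the unit disc.

**Proposition 6** ([6], extending [1]). Let $\|Z\|_2\le1$ and $\|Z\|_F^2\le s$, with $s\ge1$, and let $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm finds a non-negative diagonal $W$ with $O(s/\varepsilon^2)$ non-zero entries such that $\|Z^TWZ-Z^TZ\|_2\le\varepsilon$.

**Proposition 7** (Lewis [21]). Let $p\ge2$, and let $b_1,\dots,b_n\in\mathbb R^d$ span a space of dimension $r$. There are $V\in\mathbb R^{d\times r}$ and $u_i\in\mathbb R^r$ with $b_i=Vu_i$ and $\sum_i\|u_i\|_2^{p-2}u_iu_i^T=I$. They can be approximated in polynomial time by convex programming [7].

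## 3 Proof of the Structural Result (Theorem 1)

Fix $\mathcal J=(J_1,\dots,J_N)$ and put $\eta=\beta/4$. For $y\in\{\pm1\}^N$, let $\Phi_y$ be the sum over the sublist $\{J_i:y_i=1\}$. The construction compresses these $2^N$ sublists into far fewer outputs. Our certificate for $y$ will consist of a constant number of sign vectors with the same output as $y$ and an average close to zero.

**Labels.** If the estimate for $\Phi_y$ is a bit string, we call that string a label of $y$.

Suppose instead that it is given by weights $w_i$. For uniform $\xi$, each $\xi[J_i]$ is uniform. Averaging (1) therefore gives $\sum_iw_i\le3N$. Fix a rational $\gamma>0$ with $\gamma\max\phi\le\varepsilon_0\bar\phi$. Round each weight down to a multiple of $\gamma/\theta$, and call the rounded vector a label of $y$. At most $\theta N$ weights are non-zero, so rounding lowers the estimate by at most $\varepsilon_0N\bar\phi$.

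There are at most $2^{\theta N+1}$ labels in the first case. In the second there are at most $\binom{N+L}{L}$, where $L=\lfloor3\theta N/\gamma\rfloor$. Choose a rational $\theta>0$ so small that both counts are at most $2e^{\eta^2N/4}$.

**A common label forces similar correlations.** If $y$ and $y'$ have a common label, then for every $\xi$,
$$|\Phi_y(\xi)-\Phi_{y'}(\xi)|\le2\varepsilon_0\Phi_{\mathcal J}(\xi)+3\varepsilon_0N\bar\phi. \tag{2}$$
For uniform $\sigma\in\{\pm1\}^K$ and any $u\in\{\pm1\}^K$, the entrywise product $\sigma u$ satisfies
$$\mathbb E_\sigma\,\phi(\sigma u)=\bar\phi,\qquad \mathbb E_\sigma[\chi(\sigma)\phi(\sigma u)]=\chi(u)\,\mathbb E[\chi\phi].$$
Apply (2) after multiplying row $j$ of $\xi$ by $\sigma_j$, and average the difference with the sign $\chi(\sigma)$. This gives
$$|\mathbb E[\chi\phi]|\cdot\Big|\sum_i\frac{y_i-y_i'}2\,\chi(\xi[J_i])\Big|\le5\varepsilon_0N\bar\phi .$$
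By the choice of $\varepsilon_0$,
$$\Big|\sum_i(y_i-y'_i)\,\chi(\xi[J_i])\Big|\le\frac{\beta N}2\quad\text{for all }\xi. \tag{3}$$

**Large classes are balanced.** Let $h=\lceil\eta^{-2}\rceil$. We claim that every $Y\subseteq\{\pm1\}^N$ of density greater than $e^{-\eta^2N/2}$ contains vectors $y^1,\dots,y^h$, possibly repeated, with
$$\Big\|\frac1h\sum_{t=1}^hy^t\Big\|_2\le2\eta\sqrt N. \tag{4}$$

Suppose $y^1,\dots,y^t$ have been chosen, with sum $v_t$, and let $s_t=\|v_t\|_2/\sqrt N$. By Hoeffding's inequality, the vectors $y$ with $\langle y,v_t\rangle>\eta\sqrt N\|v_t\|_2$ have density at most $e^{-\eta^2N/2}$. Choose $y^{t+1}\in Y$ outside this set. Then $s_{t+1}^2\le(s_t+\eta)^2+1$. Induction from $s_0=0$ gives $s_t\le\eta t+\sqrt t$, which proves (4).

**Final step.** A certificate for $y$ lists vectors $y^1,\dots,y^h$, together with a certified estimate for each of $y,y^1,\dots,y^h$. The verifier checks these estimates and their sizes, checks that their labels coincide, and checks (4).

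Suppose it accepts. Averaging (3) over $y'=y^1,\dots,y^h$ and applying the Cauchy–Schwarz inequality with (4), we obtain
$$\mathrm{bias}(\mathcal J,y)\le\beta/2+2\eta=\beta .$$

For completeness, fix one certified label for every sign vector. This partitions $\{\pm1\}^N$ into at most $2e^{\eta^2N/4}$ classes. The classes of density at most $e^{-\eta^2N/2}$ have total density at most $2e^{-\eta^2N/4}=2e^{-\beta^2N/64}$. Every vector in any other class has a certificate. ∎

Random sampling escapes this argument because a prover could choose coin tosses on which the sampler fails.

## 4 Lower Bounds for Coreset Construction

**Encoding tuples as rows.** Let $g\ne0$ be a real polynomial of degree $r\ge1$ on $\{\pm1\}^K$. Index columns by pairs $(T,\tau)$ with $\hat g(T)\ne0$ and $\tau\in[m]^T$. There are $d\le2^Km^r$ columns. Define
$$a(J)_{T,\tau}=\mathbf 1[J|_T=\tau],\qquad x(\xi)_{T,\tau}=\hat g(T)\prod_{j\in T}\xi_{j,\tau(j)} .$$
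Then $\langle a(J),x(\xi)\rangle=g(\xi[J])$. If $A$ has rows $a(J_i)$ and $\phi=|g|^p$, then
$$\|Ax(\xi)\|_p^p=\Phi_{\mathcal J}(\xi). \tag{5}$$
Take $k=d-1$ and $X=x(\xi)/\|x(\xi)\|_2$. A $(k,\varepsilon)$-coreset or sketch of $A$ is then an estimate of $\Phi_{\mathcal J}$ of the same size, and it satisfies (1) whenever $\varepsilon\le\varepsilon_0$. For $g(u)=\sum_ju_j$ we have $d=Km$.

**Lemma 8.** If $p\ge1$ is not an even integer and $K>p$ is even, then $\phi(u)=|\sum_ju_j|^p$ satisfies $\rho(\phi)=\Omega_p(K^{-(p+1)/2})$. In particular, $\rho(\phi)>0$.

*Proof.* Let $2\ell<p<2\ell+2$, and let $P$ be the Taylor polynomial of the cosine of degree $2\ell$. The integral
$$I_p=\int_0^\infty(\cos s-P(s))\,s^{-1-p}\,ds$$
converges absolutely. It is non-zero because its integrand has constant sign. By scaling,
$$I_p|t|^p=\int_0^\infty(\cos\omega t-P(\omega t))\,\omega^{-1-p}\,d\omega .$$
Put $t=\sum_ju_j$. Since $2\ell<K$, we have $\mathbb E[\chi P(\omega t)]=0$. Also $\mathbb E[\chi e^{\mathrm i\omega t}]=(\mathrm i\sin\omega)^K$. Hence
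$$|I_p|\,|\mathbb E[\chi\phi]|=\int_0^\infty(\sin\omega)^K\omega^{-1-p}\,d\omega\ge3^{-1-p}K^{-1/2}.$$
The inequality holds because $(\sin\omega)^K\ge1/2$ and $\omega\le3$ when $|\omega-\pi/2|\le K^{-1/2}$. Khintchine's inequality gives $\bar\phi=O_p(K^{p/2})$. ∎

**From bias to refutation.** Taking all rows of $\xi$ equal shows that bias at most $\beta$ bounds the satisfiable fraction of an XOR system by $(1+\beta)/2$. Setting some rows of $\xi$ to all ones shows that the same certificate bounds the bias on any subset of the $K$ positions. We may therefore pad tuples with dummy entries to reach any larger arity.

For $K$-SAT we use Feige's reduction to XOR [13]. Say that clause $i$ is violated exactly when $x_{J_i(j)}=b_{ij}$ for all $j$. The fraction of clauses violated by $x$ is
$$2^{-K}\sum_{T\subseteq[K]}\frac1N\sum_i\prod_{j\in T}b_{ij}\,x_{J_i(j)} .$$
For each non-empty $T$, the signs $y_i=\prod_{j\in T}b_{ij}$ are uniform and independent of the tuples. Certificates of bias at most $2^{-K}$ for these $2^K-1$ sign vectors prove that the violated fraction is always positive. Thus, when $N\to\infty$, the conclusion of Theorem 1 with $\beta=2^{-K}$ gives short certificates for random $K$-SAT.

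**Proof of Theorem 2.** For (a), fix $K$ and pad to an even arity greater than $p$. Use Lemma 8 and (5) with $\beta=2^{-K}$ and a fixed $\varepsilon\le\varepsilon_0$. The estimates have size $O(m^C)$, which is at most $\theta N$ once $\Delta$ is large enough. Theorem 1 applies.

For (b), either hypothesis supplies an arity and a number $N\ge m^{2C^2+1}$ of constraints for which short certificates do not exist. Set $\beta=2^{-K}$ under Hypothesis S and $\beta=c$ under Hypothesis X. Pad as before, and fix $\varepsilon\le\varepsilon_0$. Since $d=O(m)$, the proposed size is $O(m^CN^{1-1/C})=o(N)$. Theorem 1 then contradicts the hypothesis.

For (c), choose $N$ and $\beta$ as in (b), and let $K$ now denote the padded even arity. Take $g(u)=\sum_ju_j$, $\phi=|g|$, $d=Km$ and $\varepsilon=1/d$. Use the points $a(J_i)$ and the two unit centers $\pm\xi/\sqrt d$. The point $a(J)$ costs
$$\Big(K+1-\frac{2\phi(\xi[J])}{\sqrt d}\Big)^{z/2}=\mu_0-\mu_1\frac{\phi(\xi[J])}{\sqrt d}+O(1/d),$$
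where $\mu_0=(K+1)^{z/2}$ and $\mu_1=z(K+1)^{z/2-1}$. Let $D_\xi$ be the total cost, and let $D_0=nK^{z/2}$ be the cost when both centers are at the origin. Then
$$\Phi_{\mathcal J}(\xi)=\frac{\sqrt d}{\mu_1}\big(\mu_0K^{-z/2}D_0-D_\xi\big)+O(N/\sqrt d). \tag{6}$$
Both costs are $O(N)$. A sketch with relative error $1/d$ therefore determines $\Phi_{\mathcal J}$ to within $O(N/\sqrt d)$.

A coreset has total weight at most $2N$, because it preserves $D_0$. So (6) also holds for its weighted points, and $\sum_iw_i\phi(\xi[J_i])$ is within $O(N/\sqrt d)$ of $\Phi_{\mathcal J}(\xi)$.

In both cases (1) holds for large $m$, and the size is $O(m^{2C}N^{1-1/C})=o(N)$. Lemma 8 with $p=1$ and Theorem 1 give the contradiction. ∎

To handle arbitrary constant distortion, we need $\rho(\phi)$ to stay bounded away from zero as $K$ grows. Appendix A proves the following lemma.

**Lemma 9.** For every $\alpha,\eta>0$ there are arbitrarily large $K$ and non-zero real polynomials $g$ on $\{\pm1\}^K$, of degree at most $\alpha K$, such that
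$$\mathbb E\big[|g|\,\mathbf 1_{\chi=-1}\big]\le\eta\,\mathbb E|g| .$$

**Proof of Theorem 3.** Set $\beta=c$ and $N=\lceil m^{cK}\rceil$.

For (a), Lemma 8 lets us choose an even $K=\Theta_p(\varepsilon^{-2/(p+1)})$ with $\varepsilon\le\varepsilon_0$. When $\varepsilon$ is small, Hypothesis X applies to this $K$. A size of $O(d^{cK/2})$ would be $o(N)$, which Theorem 1 excludes.

For (b), fix an integer $t\ge2$ with $\kappa^{1/t}\le1+c/40$. By Lemma 9, there are a large $K$ and a polynomial $g$ of degree $r\le cK/(2Ct)$ such that $\phi=|g|$ has $\rho(\phi)\ge1/2$. Thus $\varepsilon_0\ge c/40$.

Form $A$ as in (5), and apply the construction to the Kronecker power $A^{\otimes t}$. This matrix has at most $N^t$ rows and $O(m^{rt})$ columns, and
$$\|A^{\otimes t}x(\xi)^{\otimes t}\|_1=\Phi_{\mathcal J}(\xi)^t .$$
The output has size $s=O(\sqrt N\log^CN)$. Taking $t$-th roots estimates $\Phi_{\mathcal J}$ with relative error at most $c/40$. For a sketch, Theorem 1 now contradicts Hypothesis X.

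For a coreset, we first convert the output to bits. Average its upper bound over queries $x(\xi^1)\otimes\dots\otimes x(\xi^t)$ with independent uniform $\xi^j$. This shows that the total weight is at most $\kappa N^t$. Round the weights down to integers, and store each one with the $t$ tuples that define its row. This takes $O(s\log N)=o(N)$ bits. Rounding lowers the estimate of $\Phi_{\mathcal J}^t$ by at most $s(\max\phi)^t$, and so lowers its $t$-th root by at most $s^{1/t}\max\phi=o(N)$. Hence (1) still holds, and the contradiction follows. ∎

The method applies to two further problems that sampling solves with polynomial size (see [2] for the first).

**Corollary 10.** Assume Hypothesis S or X. For every $C$ there is an $\varepsilon>0$ such that neither of the following has a certified construction of size $O(d^C)$:

- $(1\pm\varepsilon)$ cut sparsifiers of hypergraphs on $d$ vertices, with parallel edges allowed;
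- $\varepsilon$-approximations of finite multisets in $\mathbb R^d$ with respect to halfspaces.

*Proof.* Argue as in Theorem 2(b), with $K$ even and $d=Km$. For cuts, turn $J$ into the hyperedge $\{(j,J(j)):j\in[K]\}$. Let $\phi(u)$ indicate that $u$ is not constant, so that $|\mathbb E[\chi\phi]|=2^{1-K}$. For halfspaces, use the incidence vectors $a$ of these hyperedges and the ranges $\langle a,\xi\rangle\ge K$. Now $\phi$ indicates the all-ones vector and $\rho(\phi)=1$. The additive error is at most $\varepsilon N=\varepsilon2^KN\bar\phi$. ∎

## 5 A Deterministic Algorithm for Even Powers

Let $p=2q$. Constants in this section depend only on $p$, and vector norms are Euclidean.

If $\mathrm{rank}(A)\le2k$, the matrix with rows $a_i^{\otimes q}$ has rank at most $(2k)^q$. Apply Proposition 6 to an orthonormal basis of its column space. This proves Theorem 4 in that case, because $\|X^Ta_i\|^p=\|(X^{\otimes q})^Ta_i^{\otimes q}\|^2$. Otherwise we use the following algorithm, whose first step is the convex relaxation of [11].

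**Algorithm 1: Deterministic coreset construction for $p=2q$**

**Input:** $A$ of rank greater than $2k$, and $\varepsilon\in(0,1)$. **Output:** weights $w$.

1. Minimize $\sum_i(a_i^TYa_i)^q$ over $0\preceq Y\preceq I$ with $\mathrm{tr}\,Y\ge d-k$.
2. Let $F$ be spanned by the eigenvectors of $Y$ with eigenvalue below $1/2$. Write $a_i=b_i+e_i$ with $b_i\in F$ and $e_i\perp F$.
3. Compute $b_i=Vu_i$ as in Proposition 7. Set $\tau=(\sum_i\|e_i\|^p)^{1/p}$ and $\gamma=k^{1/p}/\tau$.
4. Let $v_i=(u_i,\gamma e_i,\gamma\|e_i\|)$, and let $Z$ have rows $v_i^{\otimes q}$. Set $G=Z^TZ$ and $\lambda=k^{1-q}$.
5. Apply Proposition 6 to $Z(G+\lambda I)^{-1/2}$, and return the diagonal of $W$.

**Proof of Theorem 4.** Since $\mathrm{tr}(I-Y)\le k$, we have $\dim F\le2k$, and therefore $\tau>0$. Taking traces in Proposition 7 gives $\sum_i\|u_i\|^p\le2k$. Hence $\mathrm{tr}\,G=\sum_i\|v_i\|^p=O(k)$. The matrix in step 5 has spectral norm at most one, and squared Frobenius norm at most $\mathrm{tr}\,G/\lambda=O(k^q)$. The output thus has size $O(k^q/\varepsilon^2)$ and satisfies
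$$-\varepsilon(G+\lambda I)\preceq Z^TWZ-G\preceq\varepsilon(G+\lambda I). \tag{7}$$

Fix $X$. Put $Q=XX^T$ and $\Gamma=(\sum_i\|Qa_i\|^p)^{1/p}$. The matrix $Q$ is feasible in step 1, and $\|e_i\|^2\le2a_i^TYa_i$. Therefore $\tau\le\sqrt2\,\Gamma$.

Let $\Pi$ be the orthogonal projection onto $F+\ker Q$. It has rank at most $3k$, commutes with $Q$, and satisfies $Q(I-\Pi)=I-\Pi$. Consequently,
$$\|Qa_i\|^2=\|Q(b_i+\Pi e_i)\|^2+\|e_i\|^2-\|\Pi e_i\|^2. \tag{8}$$
Define the linear map
$$L(u,e,s)=\big(QVu+\gamma^{-1}Q\Pi e,\ \gamma^{-1}s,\ \gamma^{-1}\Pi e\big).$$
By (8), $\|Qa_i\|^2$ is a sum of the squared coordinates of $Lv_i$, with signs that do not depend on $i$. So $\|Qa_i\|^p$ is such a signed sum for $L^{\otimes q}v_i^{\otimes q}$. Applying (7) to each row of $L^{\otimes q}$ and summing, we get
$$\Big|\sum_i(w_i-1)\|Qa_i\|^p\Big|\le\varepsilon\Big(\sum_i\|Lv_i\|^p+\lambda\|L\|_F^p\Big). \tag{9}$$

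For the first term, $\|Lv_i\|^2\le\|Qa_i\|^2+2\|e_i\|^2$, so the sum is $O(\Gamma^p)$. For the second, Proposition 7 and Hölder's inequality give
$$\|QV\|_F^2=\sum_i\|u_i\|^{p-2}\|Qb_i\|^2\le(2k)^{1-2/p}(\Gamma+\tau)^2 .$$
It follows that $\|L\|_F^2\le\|QV\|_F^2+7k\gamma^{-2}=O(k^{1-2/p}\Gamma^2)$, and so $\lambda\|L\|_F^p=O(\Gamma^p)$. The right side of (9) is therefore $O(\varepsilon)\Gamma^p$. Rescaling $\varepsilon$ gives Definition 1.

All matrices have polynomial size for fixed $p$. Finite precision suffices for three reasons. The proof uses the optimality of $Y$, the eigenvalue threshold and the identity of Proposition 7 only up to constant factors. The rank assumption bounds $\tau$ and $\Gamma$ below by an inverse exponential in a polynomial of the input length. Finally, the term $\lambda I$ in (7) absorbs exponentially small relative errors in the $v_i$. ∎

## 6 Conclusion

Under either hypothesis, polynomial-size $\ell_p$ subspace coresets can be derandomized in polynomial time exactly when $p$ is even. In that case their construction reduces to approximating one matrix product. For the other values of $p$, and for clustering with two centers, efficient polynomial-size constructions must be allowed to fail without detecting it.

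We rule out every constant distortion only for $p=1$. For non-even $p>1$, our hard accuracy $\varepsilon$ depends on the size exponent, so deterministic coresets of size $d^{f(\varepsilon)}$ remain possible. It is also open whether a worst-case assumption can replace our hypotheses.

## Appendix A: Low-Degree Polynomials Concentrated on Even Parity

We prove Lemma 9 by finding a complex function $b$ of modulus one such that both $b$ and $b\chi$ are close in $L_1$ to polynomials of low degree. Their sum vanishes on the points of odd parity.

The first step saves a fraction of order $\delta$ in the degree of $b\chi$, while spending only a fraction of order $\delta^2$ on the degree of $b$. Representing a polynomial functional by a measure, as we do here, is a standard device on the cube; see [12].

**Lemma 11.** Fix $0<\delta\le1/16$. For $\zeta\in\mathbb C$ and $v\in\{\pm1\}^M$, let
$$R_\zeta(v)=\prod_{j=1}^M(1+\zeta v_j),\qquad B=(1+\delta^2)^{-M/2}R_{\mathrm i\delta}.$$
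Then $|B|=1$, and there are polynomials $P_0,P_1$ with
$$\deg P_0\le2\delta^2M,\qquad\deg P_1\le(1-\delta/4)M,$$
such that $\|P_0-B\|_1\to0$ and $\|P_1-B\chi\|_1\to0$ as $M\to\infty$.

*Proof.* Each factor of $R_{\mathrm i\delta}$ has modulus $\sqrt{1+\delta^2}$, so $|B|=1$. Also $\hat R_\zeta(T)=\zeta^{|T|}$. Under the probability weights $|\hat B(T)|^2$, the size $|T|$ is therefore binomial with parameters $M$ and $\delta^2/(1+\delta^2)$. Let $P_0$ be the truncation of $B$ at degree $2\delta^2M$. By Parseval's identity and the law of large numbers, its error tends to zero in $L_2$, and hence in $L_1$.

Next let $\ell=\lceil\delta M/4\rceil$. By Proposition 5 and the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ on $[-1,1]$, of total variation at most $e^{\delta\ell}$, such that
$$\int s^j\,d\nu(s)=(\mathrm i\delta)^j\qquad(0\le j\le\ell).$$
Consequently,
$$H=B-(1+\delta^2)^{-M/2}\int R_s\,d\nu(s)$$
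has $\hat H(T)=0$ whenever $|T|\le\ell$. So $P_1=H\chi$ has degree at most $M-\ell$.

For $s\in[-1,1]$, the function $R_s$ is non-negative with mean one, so $\|R_s\|_1=1$. Using $\frac12\ln(1+\delta^2)\ge\delta^2/3$, we conclude that
$$\|P_1-B\chi\|_1\le e^{\delta\ell}(1+\delta^2)^{-M/2}\le e^{1-\delta^2M/12}\to0 .\qquad∎$$

**Proof of Lemma 9.** Call a pair $0\le\lambda_0\le\lambda_1$ *achievable* if, for every $\omega>0$, there are $K$ and complex functions $b,g_0,g_1$ on $\{\pm1\}^K$ such that
$$|b|=1,\qquad\deg g_j\le\lambda_jK,\qquad\|g_j-b\chi^j\|_1\le\omega\qquad(j=0,1).$$
The pair $(0,1)$ is achievable with $b=1$.

We claim that if $(\lambda_0,\lambda_1)$ is achievable, then so is
$$\Big(\lambda_0+2\delta^2(\lambda_1-\lambda_0),\ \ \lambda_1-\tfrac\delta4(\lambda_1-\lambda_0)\Big), \tag{10}$$
with arbitrarily many variables.

Given $\omega$, choose any $M$ large enough that both errors in Lemma 11 are at most $\omega/2$. Then take $b,g_0,g_1$ for $(\lambda_0,\lambda_1)$, with an error $\omega'$ to be fixed below. Work on $M$ disjoint blocks $u^1,\dots,u^M\in\{\pm1\}^K$. For a polynomial $P$ on $M$ bits, define
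$$P^*(u^1,\dots,u^M)=\sum_T\hat P(T)\prod_{j\in T}g_1(u^j)\prod_{j\notin T}g_0(u^j).$$
If $\deg P\le\mu M$, then $\deg P^*\le(\lambda_0+\mu(\lambda_1-\lambda_0))KM$. Thus $P_0^*$ and $P_1^*$ have the degrees required by (10).

Let $v=(\chi(u^1),\dots,\chi(u^M))$. Replacing $g_0$ by $b$ and $g_1$ by $b\chi$ turns $P^*$ into $P(v)\prod_jb(u^j)$. Since the blocks are independent and $|b|=1$, the change has $L_1$ norm at most
$$\big((1+\omega')^M-1\big)\sum_T|\hat P(T)| .$$
Choose $\omega'$ so that this is at most $\omega/2$ for both $P_0$ and $P_1$. This choice does not depend on $K$.

The vector $v$ is uniform, and its parity is the parity of all $KM$ variables. So the function $b'=B(v)\prod_jb(u^j)$ has modulus one and satisfies $\|P_j^*-b'\chi^j\|_1\le\omega$ for $j=0,1$. This proves the claim.

Now iterate (10), starting from $(0,1)$. Each step multiplies the gap $\lambda_1-\lambda_0$ by $1-\delta/4-2\delta^2$. The first coordinate therefore never exceeds $2\delta^2\cdot4/\delta=8\delta$. After finitely many steps, both coordinates are at most $9\delta$. Choose $\delta$ with $9\delta\le\alpha$.

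For the resulting functions, $f=g_0+g_1$ has degree at most $\alpha K$, and $\|f-b(1+\chi)\|_1\le2\omega$. Hence
$$\mathbb E|f|\ge1-2\omega,\qquad\mathbb E\big[|f|\,\mathbf 1_{\chi=-1}\big]\le2\omega .$$
Let $g$ be whichever of $\mathrm{Re}\,f$ and $\mathrm{Im}\,f$ has the larger $L_1$ norm. Then $\mathbb E|g|\ge1/2-\omega$, while its mass on odd parity is at most $2\omega$. Taking $\omega$ small enough in terms of $\eta$ completes the proof. ∎
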